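# Exact Rates for Local EGOP Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local EGOP learning estimates a regression function at a point by repeatedly reshaping a Gaussian kernel with a localized expected gradient outer product (EGOP). For functions that are constant in the directions normal to a $d$-dimensional manifold, Kokot, Hemmady, Thiyageswaran and Meila state the rate $n^{-4/(2d+5)}$, assuming an EGOP oracle and a Hessian of rank $2d$. We determine the exact rate of their recurrence. For every $C^4$ function, on an open dense subset of its noncritical points, the rate is $n^{-2/(q+2)}$. Here $q=1+k/2$, and $k$ counts the nonzero principal curvatures of the level set. No other Gaussian window within the covariance cap does better, provided it is large enough to hold an observation. Their hypotheses give $q=d$, and the manifold hypothesis alone gives $q\le d$. We then attain this rate without an oracle, using $O(\log n)$ least squares fits. For a slightly smoother design density, extrapolating the last two iterates improves the pointwise rate to $n^{-4/(q+4)}$.

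## 1. Problem and approach

High-dimensional features often consist of a low-dimensional signal and noise that says nothing about the label. The *supervised noisy manifold hypothesis* (SNMH) of Kokot et al. (2026) models this situation. The features fill a tube around an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, and $f(x)=\mathbb E[Y\mid X=x]$ depends only on the point of $\mathcal M$ nearest to $x$.

To estimate $f(x^*)$, their Local EGOP method averages the labels over a window $\mu_t=N(x^*,\Sigma_t)$. The window is updated by

$$\Sigma_{t+1}=h_{t+1}\big[\beta\mathcal L(\mu_t)+(1-\beta)\mathcal L(\mu_{t-1})\big]^{-1},\qquad \mathcal L(\mu)=\int\nabla f\,\nabla f^T d\mu, \tag{1}$$

where $\sqrt{h_t}=\alpha r^t$ and the eigenvalues of $\Sigma_t$ are capped at $\zeta$.

Their main result (Theorem 3) assumes $D\ge2d$ and $\operatorname{rank}\nabla^2f(x^*)=2d$. It states a local mean squared error of $O(n^{-4/(2d+5)})$. This corresponds to effective dimension $d+1/2$, and they raise the problem of closing the remaining gap. Wu and Maggioni (2026) have since observed that the proof inverts a matrix which the hypotheses force to be singular. The stated rate was therefore also left without a proof.

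We show that this singular direction accounts for the extra half dimension. Our approach is to study the level set through $x^*$. If it has $k$ nonzero principal curvatures near $x^*$, then it contains a flat piece of dimension $D-1-k$. We prove that the window keeps its full length along this flat. Its variance along the gradient is of order $h_t$, and its determinant in the curved directions is of order $h_t^{k/2}$. The effective dimension is thus

$$q=1+k/2 .$$

The main obstacle is that the rescaled curved block follows an iteration which may have no fixed point. We control its determinant with a capacity inequality from operator scaling, without bounding its eigenvalues.

Section 3 gives a data-driven algorithm, Section 4 states the results, and Section 5 discusses their limits. Proofs are in the appendices. Our contributions are:

1. The exact rate $n^{-2/(q+2)}$ for recurrence (1), with a matching lower bound over Gaussian windows and no manifold assumption (Theorem 1).
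2. The rate $n^{-2/(d+2)}$ under the hypotheses of Kokot et al. On an open dense set of query points, their rank and dimension conditions can be dropped (Theorem 2).
3. The same rate without an oracle and without knowledge of $d$ or $k$ (Theorem 3a).
4. The pointwise rate $n^{-4/(q+4)}$ from a fixed combination of the last two iterates. Under the SNMH this is at most $n^{-4/(d+4)}$ (Theorem 3b).

## 2. Background and Related Work

Adapting a window to its own gradient second moments is known in vision as affine shape adaptation (Lindeberg and Gårding, 1997) and kernel steering (Takeda et al., 2007). Related iterations estimate linear index spaces (Hristache et al., 2001) and drive recursive feature machines (Radhakrishnan et al., 2024). Conn and Li (2017) study bandwidth matrices for multi-index models, and Juditsky et al. (2009) use windows aligned with the gradient for composite functions.

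Regression through a nearest point projection was studied by Cloninger and Klock (2021) and Shen et al. (2025), who treat empirical risk minimization over networks for links of Hölder order at most one. Wu and Maggioni (2024) give an efficient estimator for curves.

The strongest algorithmic result among these works is that of Wu and Maggioni (2026). Their estimator has integrated squared error $n^{-4/(d+4)}$ up to logarithms. It requires bounded noise and at least $d$ response coordinates, so for scalar labels it covers only $d=1$. Theorem 3b reaches this exponent pointwise for scalar labels and every $d$, with no logarithm and with noise of finite variance. On the other hand, they require less smoothness, and their constants are polynomial in $D$.

Several of our tools come from earlier work. The block decomposition along the gradient, the reduction to an autonomous recurrence, and the use of the Thompson (1963) metric follow Kokot et al. That constant rank produces flat pieces is classical (Chern and Lashof, 1957; Hartman and Nirenberg, 1959). Capacity is due to Gurvits (2004). The inequality we use is a version of those in Linial et al. (2000) and Garg et al. (2020, Section 3.1). Cancelling bias with two bandwidths goes back to Schucany and Sommers (1977). We prove the forms of these facts that we need.

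## 3. The Local Quadratic EGOP Algorithm

Fix a small radius $\rho$ and a smooth cutoff $0\le\chi\le1$ that equals one for $|x|\le\rho$ and zero for $|x|\ge2\rho$. The trimmed kernel and its smoother are

$$\omega_\Sigma(x)=\chi(2(x-x^*))\,e^{-(x-x^*)^T\Sigma^{-1}(x-x^*)/2},\qquad \hat P_\Sigma=\frac{\sum_i\omega_\Sigma(X_i)Y_i}{\sum_i\omega_\Sigma(X_i)},$$

with $0/0=0$. For $M\succeq0$, let $[M]_\zeta$ be $M$ with every eigenvalue below $1/\zeta$ raised to $1/\zeta$. Let $\mathrm{Fit}(\Sigma)$ return the gradient and Hessian at $x^*$ of the least squares quadratic with weights $\omega_\Sigma(X_i)$, taking the minimum norm solution in case of ties.

> **Algorithm 1.** Input: the data, $x^*$, $\alpha,\zeta>0$, $\beta,r\in(0,1)$, a threshold $\Lambda\ge1$, and an order $j\in\{1,2\}$.
>
> 1. Let $(\hat g,\hat H)=\mathrm{Fit}(\alpha I)$, and let $\hat\pi$ project onto $\hat g^\perp$. Set $\Sigma_1=\big[(\hat g\hat g^T+\alpha(\hat\pi\hat H\hat\pi)^2)/h_1\big]_\zeta^{-1}$.
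> 2. For $t=1,2,\dots$:
>    - If $t\ge2$ and $h_t^j\sum_i\omega_{\Sigma_t}(X_i)\le\Lambda$, go to step 3.
>    - Let $(\hat g,\hat H)=\mathrm{Fit}(\Sigma_t)$ and $L_t=\hat g\hat g^T+\hat H\Sigma_t\hat H$, with $L_0=L_1$.
>    - Set $\Sigma_{t+1}=\big[(\beta L_t+(1-\beta)L_{t-1})/h_{t+1}\big]_\zeta^{-1}$.
> 3. Return $\hat f=\hat P_{\Sigma_t}$ if $j=1$, and $\hat f=(\hat P_{\Sigma_t}-r\hat P_{\Sigma_{t-1}})/(1-r)$ if $j=2$.

The matrix $L_t$ is the EGOP of the fitted quadratic. It replaces the many local linear fits used by Kokot et al. Every iteration uses the whole sample. Since $\sum_i\omega_\Sigma(X_i)\le n$, there are $O(\log n)$ iterations, each costing $O(nD^4+D^6)$ operations.

## 4. Theoretical analysis

We first study the *oracle recurrence*, which is (1) with the cap and initialization written out:

$$\Sigma_0=\alpha I,\qquad \Sigma_{t+1}=[M_t/h_{t+1}]_\zeta^{-1}.$$

Here $M_t=\mathcal L(\mu_t)$ for $t\le1$, and $M_t=\beta\mathcal L(\mu_t)+(1-\beta)\mathcal L(\mu_{t-1})$ for $t\ge2$. Section 4.4 returns to Algorithm 1.

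### 4.1 Assumptions and Notation

We observe iid pairs with $Y_i=f(X_i)+\varepsilon_i$. The noise is independent of $X_i$, with mean zero and variance $\sigma^2\in(0,\infty)$. Near $x^*$, the function $f$ is $C^4$ and $X$ has a positive $C^1$ density $p$. We assume $g=\nabla f(x^*)\ne0$ and write $H=\nabla^2f(x^*)$.

Let $k(x)$ be the rank of the quadratic form $\nabla^2f(x)$ on $\nabla f(x)^\perp$. We call $x^*$ **regular** if $k(x)$ is constant near $x^*$ on the level set of $x^*$. We assume this unless stated otherwise, and put $k=k(x^*)$.

Regular points contain an open dense subset of $\{\nabla f\ne0\}$. Indeed, $k(x)$ is integer valued and lower semicontinuous, so within any open set it attains its maximum on a nonempty open subset.

Translate so that $x^*=0$ and $f(0)=0$. Let $E\subset g^\perp$ be the kernel of the form $H$ on $g^\perp$. It has dimension $m=D-1-k$, and $\pi_E$ is the projection onto it. We use orthonormal coordinates $x=(u,y,w)$, with $u$ along $g$, $y\in g^\perp\cap E^\perp$ and $w\in E$. We set $v=(u,w)$ and denote matrix blocks by subscripts. Empty blocks are omitted.

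Gaussian windows have unbounded support. As in the sample trimming convention of Kokot et al., integrals against them refer to an extension of $f$ beyond the sampled ball. We use the explicit extension

$$\chi f+(1-\chi)\sin(g^Tx),$$

again written $f$. It is bounded and has four bounded derivatives. Under the SNMH it is constant on the normal space at $x^*$ and has constant gradient on their subspace $\operatorname{Null}$, as their convention asks. It does not affect any estimator.

Throughout, $\beta,r\in(0,1)$ and $\alpha\le\zeta\le1$, and $\rho$ is fixed and sufficiently small. Put

$$\kappa=\beta/r+(1-\beta)/r^2,\qquad \eta=\beta/(r\kappa)\in(0,1).$$

The constants in $c$, $O(\cdot)$ and $\Theta(\cdot)$ may depend on $f,p,\sigma,\chi,\beta,r,D$, but not on $t,n,\Lambda,\alpha,\zeta$. Those in $O_*(\cdot)$ and $\Theta_*(\cdot)$ may also depend on $\alpha,\zeta$. For positive definite matrices, $\Theta$ refers to the order $\preceq$.

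### 4.2 Risk of a Fixed Window

We keep the loss and the EGOP form of Kokot et al. For $\mu=N(0,\Sigma)$ these are

$$\mathrm{MSE}_n(\Sigma)=\mathbb E\int(\hat P_\Sigma-f)^2d\mu,\qquad W(\mu)=\operatorname{tr}(\mathcal L(\mu)\Sigma).$$

The following lemma sets the benchmark for any choice of metric.

**Lemma 1 (Two-Sided Local MSE).** *Let $\zeta$ be small and $0\prec\Sigma\preceq\zeta I$. Then*

$$\mathrm{MSE}_n(\Sigma)\le c\Big(\int f^2d\mu+\frac1{n\sqrt{\det\Sigma}}\Big).$$

*If $n\sqrt{\det\Sigma}\ge1$, then also*

$$c\,\mathrm{MSE}_n(\Sigma)\ge(\det\Sigma)^{1/q}+\frac1{n\sqrt{\det\Sigma}}\ge n^{-2/(q+2)}.$$

### 4.3 Convergence at the Optimal Rate

#### 4.3.1 Expansion Along the Level Set

The window will not shrink along $E$, so we expand $f$ about all of $E$. Let $a(w)=\partial_uf(0,0,w)$ and $B(w)=\nabla_y^2f(0,0,w)$. Then $a(0)=|g|$ and $B(0)$ is invertible.

**Lemma 2 (Level Set Geometry).** *Both $f$ and $\nabla_yf$ vanish on $E$. Moreover $B(w)=b(w)Q_0(w)$, where $b$ is a compactly supported $C^1$ scalar function with $b(0)=1$, and $Q_0$ is a matrix polynomial of degree less than $k$.*

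Define

$$S_t=\operatorname{diag}(h_t^{1/2},\,h_t^{1/4}I_k,\,\zeta^{1/2}I_m),\qquad F_t(x)=f(S_tx)/\sqrt{h_t},$$

$$F(x)=a(\sqrt\zeta w)\,u+\tfrac12y^TB(\sqrt\zeta w)\,y .$$

**Lemma 3 (Rescaled Taylor Expansion).** *Uniformly in $x$,*

$$|F_t-F|+|\nabla_v(F_t-F)|\le c\,h_t^{1/4}(1+|u|+|y|)^3,\qquad |\nabla_y(F_t-F)|\le c\,h_t^{1/4}(1+|u|+|y|)^2 .$$

#### 4.3.2 The Curved Directions

Let $V_t=S_t^{-1}\Sigma_tS_t^{-1}$ and $C_t=(V_t)_{yy}$. Lemma 3 suggests that

$$C_{t+1}^{-1}\approx\kappa\,\Phi\big(\eta C_t+(1-\eta)C_{t-1}\big),\qquad \Phi(C)=\mathbb E_{w\sim N(0,I)}\big[B(\sqrt\zeta w)\,C\,B(\sqrt\zeta w)\big]. \tag{2}$$

The average over $w$ does not disappear as $t\to\infty$, and it can destroy every equilibrium.

**Example 1 (No Fixed Point).** Take the polynomial $f=u+y_1y_2+wy_1^2/2$, without extension. The diagonal entries of $\Phi(C)$ are $C_{22}+\zeta C_{11}$ and $C_{11}$. If $C^{-1}=\kappa\Phi(C)$, the second gives $\kappa\det C=1$. The first then gives $\zeta C_{11}=0$, which is impossible.

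We therefore need bounds on all approximate equilibria, however ill conditioned.

**Lemma 4 (Approximate Balance).** *Let $\delta,\zeta$ be small, and suppose $C\succ0$ satisfies $e^{-\delta}C^{-1}\preceq\kappa\Phi(C)\preceq e^\delta C^{-1}$. Put $K(w)=C^{1/2}B(\sqrt\zeta w)C^{1/2}$. Then, uniformly in $C$,*

$$\det C=\Theta(1),\qquad \|\nabla K(w)\|\le c\,(\delta+\sqrt\zeta)^{1/2}(1+|w|)^k .$$

The first bound controls the volume of the window. The second keeps the window at the cap along $E$. Together they lead to our main result.

**Theorem 1 (Exact Learning Rate).** *Let $x^*$ be regular. If $\zeta$ and $\alpha/\zeta$ are sufficiently small, the oracle recurrence satisfies, for all $t\ge2$,*

$$g^T\Sigma_tg=\Theta(h_t),\qquad W(\mu_t)=\Theta(h_t),\qquad \det\Sigma_t=\Theta(\zeta^mh_t^{\,q}),$$

*and $\Sigma_t\to\zeta\pi_E$. If $t_n$ is the first $t\ge2$ with $h_t\le n^{-2/(q+2)}$, then, as $n\to\infty$,*

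$$\mathrm{MSE}_n(\Sigma_{t_n})=\Theta_*\big(n^{-2/(q+2)}\big).$$

*This is within a constant factor of the infimum of $\mathrm{MSE}_n(\Sigma)$ over all $0\prec\Sigma\preceq\zeta I$ with $n\sqrt{\det\Sigma}\ge1$.*

#### 4.3.3 Noisy Manifold

**Theorem 2 (Intrinsic Dimension).** *Under the SNMH, $q\le d$. Hence, at every regular point and with the tuning of Theorem 1,*

$$\mathrm{MSE}_n(\Sigma_{t_n})=O_*\big(n^{-2/(d+2)}\big).$$

*If $\operatorname{rank}H=2d$, then $x^*$ is automatically regular, $q=d$, and this order is exact.*

When $\operatorname{rank}H=2d$, the kernel of $H$ has dimension $D-2d$, while $E$ has dimension $D-2d+1$. Thus one direction that Theorem 3 of Kokot et al. lists as contracting in fact stays at the cap. The infimum in Theorem 1 also includes windows built from the true tangent space, so knowing $\mathcal M$ would not improve the order of the local MSE.

**Example 2 (Special Cases).** If $k=D-1$, the point is regular and the rate is $n^{-4/(D+5)}$. This is the rate in Theorem 2 of Kokot et al., with invertibility required of the form $H$ on $g^\perp$. A multi-index model with $d$ indices has $k\le d-1$, so $q\le(d+1)/2$. For a noisy curve, $k=0$ at every noncritical point, so $q=1$. These last two cases confirm their Examples 3 and 4.

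### 4.4 Learning Without an Oracle

The empirical guarantees of Kokot et al. assume a rate for the gradient estimates. Ours need no such assumption.

**Theorem 3 (Empirical Rates).** *Let $x^*$ be regular, and let $\zeta$ and $\alpha/\zeta$ be sufficiently small. There is a constant $A$, independent of $n$ and $\Lambda$, such that for $n\ge A\Lambda$ each of the following holds with probability at least $1-A/\Lambda$.*

*(a) Algorithm 1 with $j=1$ and final window $\hat\mu$ satisfies*

$$(\hat f-f(x^*))^2+\int(\hat f-f)^2d\hat\mu\le A(\Lambda/n)^{2/(q+2)}.$$

*(b) Suppose also that $\nabla p$ is Lipschitz near $x^*$, and that both roots of $z^2+\eta z+1-\eta$ have modulus less than $r$. Then Algorithm 1 with $j=2$ satisfies*

$$(\hat f-f(x^*))^2\le A(\Lambda/n)^{4/(q+4)}.$$

For every $\beta\in(0,1)$, the root condition holds when $r$ is near one. For example, $\beta=0.7$ and $r=0.8$ give modulus less than $0.6$. Part (b) is consistent with Lemma 1, since the local MSE also charges for the variation of $f$ across the window.

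## 5. Discussion and Future Work

At regular points, Local EGOP finds a window of optimal order, and that order is set by the curvature of one level set. Regularity cannot simply be dropped.

**Example 3 (An Irregular Point).** Take $f=x_1+x_2^4$ at the origin, without extension. Then $\mathcal L(\mu_t)=\operatorname{diag}(1,240s_t^3)$, where $s_t=(\Sigma_t)_{22}$. Fix $\zeta$ and take $\alpha$ small, so that $s_1=\zeta$. Whenever $s_t=\zeta$, both $s_{t+1}$ and $s_{t+2}$ are $O(h_t/\zeta^3)$, and hence $s_{t+3}=\zeta$. Thus $W(\mu_t)\ge240\zeta^4$ at every third step.

It remains open whether a different damping handles such points. Our smallness thresholds depend on $f$, and our constants can grow exponentially with $D$. Theorem 3 concerns quadratic fits and does not cover the leave-one-out implementation of Kokot et al. Finally, Lemma 1 is a lower bound for kernel smoothers with a deterministic window. We do not claim minimax optimality among all estimators.

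## Appendix A. Proofs

### A.1 Risk of a Fixed Window

*Proof of Lemma 1.* Write $\omega_i=\omega_\Sigma(X_i)\in[0,1]$, $\Omega=\sum_i\omega_i$ and $\bar n=\mathbb E\Omega$. For small $\zeta$, both $\bar n$ and $\mathbb E\sum_i\omega_i^2$ are $\Theta(n\sqrt{\det\Sigma})$.

*Upper bound.* On the event $\Omega\ge\bar n/2$, Jensen's inequality gives

$$\mathbb E[\hat P_\Sigma^2\mid X_1,\dots,X_n]\le\frac2{\bar n}\Big(\sum_i\omega_if(X_i)^2+\sigma^2\Big).$$

The right side has mean $O(\int f^2d\mu+1/\bar n)$. The complementary event has probability at most $4/\bar n$ by Chebyshev's inequality, and the conditional risk is bounded there. Now use $(\hat P_\Sigma-f)^2\le2\hat P_\Sigma^2+2f^2$.

*Lower bound.* Conditioning on the features gives

$$\mathrm{MSE}_n(\Sigma)\ge\operatorname{Var}_\mu f+\sigma^2\,\mathbb E\Big[\Omega^{-2}\sum_i\omega_i^2;\ \Omega>0\Big].$$

By Cauchy–Schwarz, the last expectation is at least $(\mathbb E\sum_i\omega_i^2)^2/\mathbb E\Omega^3$. Since $\mathbb E\Omega^3\le\bar n+3\bar n^2+\bar n^3$, this is at least $1/(c\bar n)$.

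Let $\bar g=\int\nabla f\,d\mu$ and $\bar H=\int\nabla^2f\,d\mu$. They are within $O(\sqrt\zeta)$ of $g$ and $H$. Bessel's inequality for Hermite polynomials, with Gaussian integration by parts, gives

$$\operatorname{Var}_\mu f\ge|\Sigma^{1/2}\bar g|^2+\tfrac12\|\Sigma^{1/2}\bar H\Sigma^{1/2}\|_F^2 .$$

Put $s=(u,y)$ and $A=(\Sigma^{-1})_{ss}$. Since $|\Sigma^{-1/2}(s,0)|=|A^{1/2}s|$, both $A^{-1/2}\bar g_s$ and $A^{-1/2}\bar H_{ss}A^{-1/2}$ have squared norm at most $2\operatorname{Var}_\mu f$. The determinant

$$\det\begin{pmatrix}0&\bar g_s^T\\ \bar g_s&\bar H_{ss}\end{pmatrix}=-|g|^2\det B(0)+O(\sqrt\zeta)$$

is bounded away from zero. It is homogeneous of degree two in $\bar g_s$ and of degree $k$ in $\bar H_{ss}$. Congruence by $\operatorname{diag}(1,A^{-1/2})$ therefore gives $1/\det A\le c(\operatorname{Var}_\mu f)^q$. Also $\det\Sigma=\det\Sigma_{ww}/\det A\le1/\det A$. This proves the first inequality. For the second, at least one of the two summands is at least $n^{-2/(q+2)}$. ∎

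### A.2 Geometry and Taylor Expansion

*Proof of Lemma 2.* Near zero the level set is a graph $u=\psi(y,w)$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Differentiating $f(\psi,y,w)=0$ twice shows that $-\partial_uf\,\nabla^2\psi$ represents the form $\nabla^2f$ on $\nabla f^\perp$. Hence $\nabla^2\psi$ has constant rank $k$, and its only nonzero block at the origin is the invertible block $\psi_{yy}$. It follows that $\psi_{ww}=\psi_{wy}\psi_{yy}^{-1}\psi_{yw}$ near zero.

Solve $\psi_y(y,w)=\xi$ for $y=y(\xi,w)$, and form the partial Legendre transform $\psi^*(\xi,w)=\xi^Ty-\psi(y,w)$. Then

$$\psi^*_\xi=y,\qquad\psi^*_w=-\psi_w,\qquad\psi^*_{\xi\xi}=\psi_{yy}^{-1},\qquad\psi^*_{\xi w}=-\psi_{yy}^{-1}\psi_{yw},\qquad\psi^*_{ww}=0 .$$

Thus $\psi^*=\phi_0(\xi)+\sum_iw_i\phi_i(\xi)$. Evaluating these identities at the origin shows that $\phi_0,\dots,\phi_m$ and their gradients vanish at zero.

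Setting $\xi=0$ now gives $y(0,w)=0$, $\psi(0,w)=0$ and $\nabla\psi(0,w)=0$. So $f$ and $\nabla_yf$ vanish on $E$ near zero. Moreover, $A(w)=\psi^*_{\xi\xi}(0,w)$ is affine in $w$, and

$$B(w)=-a(w)A(w)^{-1}=-\frac{a(w)}{\det A(w)}\operatorname{adj}A(w).$$

Take $\rho$ small enough that this holds for the original function when $|w|\le3\rho$. On $\{u=0\}$ the extension equals $\chi f$. It therefore preserves both vanishing statements on all of $E$ and multiplies $B$ by $\chi$. Normalizing the scalar factor at zero completes the proof. ∎

*Proof of Lemma 3.* Expand in $(u,y)$ about $(0,0,w)$ and use Lemma 2. This gives

$$\partial_uf=a(w)+O(|u|+|y|),\qquad\nabla_yf=B(w)y+O(|u|+|y|^2).$$

The function $f-a(w)u-\frac12y^TB(w)y$ and its gradient in $w$ are both $O(u^2+|u||y|+|y|^3)$, because $f$ has four bounded derivatives. Substitute $S_tx$ for $x$ and rescale. ∎

### A.3 Approximate Balance

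*Proof of Lemma 4.* Expectations are over $w\sim N(0,I)$. Let $\mathcal K(X)=\kappa\,\mathbb E[KXK]$. The hypothesis gives $\|\mathcal K(I)-I\|\le\epsilon:=e^\delta-1$.

*Step 1: a capacity inequality.* We claim that

$$\det\mathcal K(X)\ge(1-2k\epsilon)^k\det X\qquad\text{for all }X\succ0. \tag{3}$$

Let $(x_l,e_l)$ and $(x_i',e_i')$ be orthonormal eigenpairs of $X$ and $\mathcal K(X)$. Then $x_i'=\sum_lP_{il}x_l$, where $P_{il}=\kappa\,\mathbb E(e_i'^TKe_l)^2\ge0$. All row and column sums of $P$ are within $\epsilon$ of one.

Repeatedly subtract from $P$ the largest possible multiple of a permutation matrix contained in its support. Each subtraction creates a zero, so the process ends. Let $s$ be the sum of the multiples. By Hall's theorem, some $\ell$ rows of the remainder are supported in $\ell-1$ columns. Thus $\ell(1-s-\epsilon)\le(\ell-1)(1-s+\epsilon)$, which gives $s\ge1-2k\epsilon$.

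We have shown that $P\ge sP'$ entrywise, with $P'$ doubly stochastic. The AM–GM inequality gives $x_i'\ge s\prod_lx_l^{P'_{il}}$. Multiplying over $i$ proves (3).

*Step 2: the variance of $K$.* Put $\lambda^2=\delta+\sqrt\zeta$, $\bar K=\mathbb EK$ and $B=B(\sqrt\zeta w)$. We have $\mathcal K(C^{-1})=\kappa C^{1/2}\mathbb E[B^2]C^{1/2}$. Both $\det\mathbb E[B^2]$ and $(\det\mathbb EB)^2$ equal $(\det B(0))^2(1+O(\sqrt\zeta))$. So (3) with $X=C^{-1}$ yields

$$\det(\kappa\bar K^2)=\kappa^k(\det C)^2(\det\mathbb EB)^2\ge1-O(\lambda^2).$$

Since also $\kappa\bar K^2\preceq\mathcal K(I)$, we obtain $\det C=\Theta(1)$. By AM–GM, $\kappa\operatorname{tr}\bar K^2\ge k-O(\lambda^2)$. Therefore

$$\kappa\,\mathbb E\|K-\bar K\|_F^2=\operatorname{tr}\mathcal K(I)-\kappa\operatorname{tr}\bar K^2=O(\lambda^2).$$

*Step 3: the derivative of $K$.* By Lemma 2, $K(w)=b(\sqrt\zeta w)Q(w)$ for a matrix polynomial $Q$ of degree less than $k$. All norms on such polynomials are equivalent. As $|b(\sqrt\zeta w)-1|\le c\sqrt\zeta|w|$, we get $\|K-Q\|_{L^2}\le c\sqrt\zeta\|Q\|_{L^2}$. Hence $\|Q\|_{L^2}=O(1)$ and $\|Q-\bar K\|_{L^2}=O(\lambda)$. The constant coefficient of $Q$ is thus $O(1)$, and all its other coefficients are $O(\lambda)$. The product rule gives the bound on $\nabla K$. ∎

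### A.4 Matrix Recurrence

This subsection is deterministic and serves both recurrences. For $t\ge1$, write $L_t$ for the matrix driving the update, so that $L_t=\mathcal L(\mu_t)$ in the oracle case. Here $\Phi$ may be any linear map that preserves positive definiteness.

The Thompson distance $d_T(C,C')$ is the least $s$ with $e^{-s}C\preceq C'\preceq e^sC$. On pairs we use the larger of the two distances. Inversion and congruence preserve $d_T$, while averaging and applying $\Phi$ do not increase it. Hence the map

$$T(C,C')=\big([\kappa\Phi(\eta C+(1-\eta)C')]^{-1},\ C\big)$$

is nonexpansive.

Let $G_t=S_tL_tS_t/h_t$ and $\Delta=\operatorname{diag}(1,r^{-1/2}I_k,r^{-1}I_m)$. To include the step $t=1$, which has no momentum, define $G_0=\Delta^{-1}G_1\Delta^{-1}$ and $C_0=rC_1$. The cap satisfies $0\preceq[M]_\zeta-M\preceq I/\zeta$ and $2[M]_\zeta\succeq M+I/\zeta$. For $t\ge1$ we therefore have

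$$\begin{gathered}V_{t+1}^{-1}=\tilde M_t+R_t,\qquad \tilde M_t=\beta\Delta G_t\Delta+(1-\beta)\Delta^2G_{t-1}\Delta^2,\\ 0\preceq R_t\preceq S_{t+1}^2/\zeta,\qquad 2V_{t+1}^{-1}\succeq\tilde M_t+S_{t+1}^2/\zeta .\end{gathered} \tag{4}$$

Put $Z_t=(C_t,C_{t-1})$. The *exact orbit* is $\bar Z_t=(\bar C_t,\bar C_{t-1})=T^{t-1}Z_1$.

**Lemma 5 (Sign Iteration).** *Let $\Phi(C)=BCB$ for an invertible symmetric matrix $B$. Then $\bar C_t=\Theta(I)$, and $\sqrt\kappa B\bar C_t$ converges to a matrix $J$ with $J^2=I$. Both statements are uniform over compact sets of $B$ and $C_1\succ0$.*

*Proof.* The matrices $U_t=\sqrt\kappa B\bar C_t$ satisfy $U_0=rU_1$ and $U_{t+1}=(\eta U_t+(1-\eta)U_{t-1})^{-1}$. Since $U_1$ is similar, through $C_1^{1/2}$, to an invertible symmetric matrix, all $U_t$ are diagonal in one basis of bounded condition number. Each eigenvalue keeps its sign, and its modulus obeys

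$$s_{t+1}=1/(\eta s_t+(1-\eta)s_{t-1}).$$

The quantity $\max(|\log s_t|,|\log s_{t-1}|)$ is nonincreasing. Let $\underline s$ and $\overline s$ be the lower and upper limits of $s_t$. The recurrence gives $\overline s\le1/\underline s$ and $\underline s\ge1/\overline s$, so $\underline s\,\overline s=1$.

Along a subsequence with $s_t\to\overline s$, both $s_{t-1}$ and $s_{t-2}$ must tend to $\underline s$. But $s_{t-1}\to\underline s$ in turn forces $s_{t-2}\to\overline s$. Hence $s_t\to1$. Dini's theorem, applied to the nonincreasing quantity above, gives uniformity. ∎

We measure the failure of the blocks to decouple by

$$\gamma_t=\|C_t^{-1/2}(V_t)_{yv}(V_t)_{vv}^{-1/2}\|+\|I-(V_t)_{ww}\|.$$

The cap gives $(V_t)_{ww}\preceq I$, so $\gamma_t\le2$. Let $\epsilon_0=r^4\min(|g|^2,1)/2$. We say that $G_t$ is **$\xi$-adapted** if, writing $G=G_t$,

$$\|G_{vv}-\operatorname{diag}(|g|^2,0)\|\le\epsilon_0,\qquad d_T(G_{yy},\Phi(C_t))\le\xi,\qquad\|G_{yy}^{-1/2}G_{yv}\|\le\xi .$$

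If $G_1$ is $\xi$-adapted, then so is $G_0$.

**Lemma 6 (One Update).** *There is $c_1\ge1$, depending only on $|g|,\beta,r,D$, with the following property. Let $C^+$ be the first entry of $TZ_t$. Suppose that $G_t$ and $G_{t-1}$ are $\xi$-adapted, that $\xi\le1/c_1$, and that $\sqrt{h_{t+1}}(1+\|C^+\|)\le\zeta\xi^2$. Then*

$$d_T(Z_{t+1},TZ_t)+\gamma_{t+1}\le c_1\xi, \tag{5}$$

$$d_T\big(V_{t+1},\operatorname{diag}(1,C_{t+1},I)\big)\le c_1, \tag{6}$$

$$\|I-(V_{t+1})_{ww}\|\le c_1\sqrt{h_{t+1}}(1+\|C^+\|)/\zeta . \tag{7}$$

*Proof.* Write $A=V_{t+1}^{-1}$ and drop the index from $\tilde M_t$ and $R_t$. Adaptedness gives

$$d_T(\tilde M_{yy}^{-1},C^+)\le\xi,\qquad\|\tilde M_{yy}^{-1/2}\tilde M_{yv}\|=O(\xi),\qquad\|\tilde M_{vv}-\operatorname{diag}(|g|^2,0)\|\le\tfrac12\min(|g|^2,1).$$

By (4), we have $A_{vv}=\Theta(I)$, $R_{vv}\preceq I$ and $R_{yy}\preceq c\xi^2\tilde M_{yy}$. Since $R\succeq0$, it follows that $\|\tilde M_{yy}^{-1/2}R_{yv}\|=O(\xi)$.

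In the blocks $(y,v)$, the matrix $A$ is thus within Thompson distance $O(\xi)$ of $\operatorname{diag}((C^+)^{-1},A_{vv})$. So $V_{t+1}$ is within $O(\xi)$ of $\operatorname{diag}(C^+,A_{vv}^{-1})$. This proves (6). It also proves (5), apart from the second term of $\gamma_{t+1}$.

Because $\tilde M_{ww}\preceq I$, the min–max principle shows that the matrix being capped has at least $m$ eigenvalues at most $1/\zeta$. Hence $\operatorname{tr}\Sigma_{t+1}\ge m\zeta$, and

$$\operatorname{tr}\big(\zeta I-(\Sigma_{t+1})_{ww}\big)\le(\Sigma_{t+1})_{uu}+\operatorname{tr}(\Sigma_{t+1})_{yy}\le c\sqrt{h_{t+1}}(1+\|C^+\|).$$

The matrix on the left is positive semidefinite. This proves (7) and completes (5). ∎

Fix $\delta\in(0,1]$. Call $t\ge2$ **good** if $d_T(Z_t,\bar Z_t)\le\delta$ and $d_T(V_t,\operatorname{diag}(1,C_t,I))\le c_1$.

**Lemma 7 (Tracking the Exact Orbit).** *Let $\tau\le\infty$ and $0\le\lambda_0\le1/(6c_1)$. Suppose that positive numbers $\theta_t$, $1\le t<\tau$, satisfy*

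$$6c_1\sum_t\theta_t\le\delta,\qquad3\sqrt{h_{t+1}}(1+\|\bar C_{t+1}\|)\le\zeta\theta_t^2 .$$

*Put $\xi_0=\xi_1=\theta_1$, and $\xi_t=\lambda_0\gamma_t+\theta_t$ for $t\ge2$. Suppose that $G_t$ is $\xi_t$-adapted for $t=1$ and for every good $t<\tau$. Then every finite $t$ with $2\le t\le\tau$ is good. Moreover, (5)–(7) hold for $1\le t<\tau$ with $\xi=\xi_t+\xi_{t-1}$.*

*Proof.* Assume the conclusions for all updates before the $t$-th, and put $X=\sum_{s=1}^t\xi_s$. By (5), $\sum_{s=2}^t\gamma_s\le3c_1X$. Hence $X\le X/2+\sum_s\theta_s$, which gives $X\le\delta/(3c_1)$.

Nonexpansiveness gives $\|C^+\|\le e^\delta\|\bar C_{t+1}\|$. So Lemma 6 applies with $\xi=\xi_t+\xi_{t-1}\le2X$. Using nonexpansiveness again,

$$d_T(Z_{t+1},\bar Z_{t+1})\le\sum_{s=1}^td_T(Z_{s+1},TZ_s)\le3c_1X\le\delta .$$

Thus $t+1$ is good. ∎

### A.5 The Oracle Recurrence

Here $\Phi$ is the map in (2), and $K$ is formed from $C_t$ as in Lemma 4.

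**Lemma 8 (Adapted EGOP).** *Fix $\ell\ge1$. Suppose that $(V_t)_{uu}\le\ell$, that $d_T(C_t^{-1},\kappa\Phi(C_t))\le\ell$, and that $\|\nabla K(w)\|\le\lambda(1+|w|)^k$ with $\lambda\ge\sqrt\zeta$. Put $\theta=h_t^{1/4}(1+\|C_t\|)^{3/2}$. There is $c_\ell$ such that, if $\lambda+\theta\le1/c_\ell$, then $G_t$ is $c_\ell(\lambda\gamma_t+\theta)$-adapted and $\int f^2d\mu_t\le c_\ell h_t$.*

*Proof.* Constants may depend on $\ell$. The matrix $G_t$ is the EGOP of $F_t$ under $N(0,V_t)$. Change variables to $z=C_t^{-1/2}y\sim N(0,I)$. By Lemma 3, replacing $F_t$ and its gradient in $(u,z,w)$ by those of

$$F=a(\sqrt\zeta w)u+\tfrac12z^TK(w)z$$

costs $O(\theta)$ in $L^2$.

For standard Gaussian $w$ we have $\mathbb EK^2=C_t^{1/2}\Phi(C_t)C_t^{1/2}=\Theta(I)$. With the bound on $\nabla K$, this gives $\|K(0)\|=O(1)$. Hence $F$ and its gradient are $O(1)$ in $L^2$, which proves $\int f^2d\mu_t=O(h_t)$.

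*The $vv$ block.* We have $\nabla_vF=(|g|,0)+\Gamma(z,v)$. Here $\Gamma$ is an even quadratic polynomial in $z$, whose coefficients are bounded by $\lambda$ times a polynomial in $|v|$. So $(G_t)_{vv}=\operatorname{diag}(|g|^2,0)+O(\lambda+\theta)$.

*The $zv$ block.* Since $\mathbb Ez=0$, this block is $\mathbb E\,\Pi(z,v)+O(\theta)$, where

$$\Pi(z,v)=K(w)z\,(\nabla_vF)^T-K(0)z\,(|g|,0).$$

This is an odd polynomial in $z$, with coefficients bounded in the same way. Write $z=z'+\mathbb E[z\mid v]$. The vector $z'$ is symmetric and independent of $v$, so $\mathbb E\,\Pi(z',v)=0$. The Gaussian vector $z-z'$ has covariance at most $\gamma_t^2I$. Hölder's inequality gives $\mathbb E\,\Pi(z,v)=O(\lambda\gamma_t)$.

*The $zz$ block.* Up to $O(\theta)$, this block is

$$K(0)^2+\mathbb E\big[K(w)zz^TK(w)-K(0)zz^TK(0)\big].$$

The gradient of the integrand is bounded by $\lambda$ times a polynomial. The covariance of $(z,w)$ is within $\gamma_t$ of $I$, and so is its square root. Replacing $(z,w)$ by a standard Gaussian vector therefore costs $O(\lambda\gamma_t)$. After this replacement the expression equals $C_t^{1/2}\Phi(C_t)C_t^{1/2}$.

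That matrix is $\Theta(I)$, so these additive bounds give the relative bounds required for adaptedness. ∎

*Proof of Theorem 1.*

*Step 1: the first iterate.* Taylor's theorem gives

$$(x^T\mathcal L(\mu_0)x)^{1/2}=\big((g^Tx)^2+\alpha|Hx|^2\big)^{1/2}+O(\alpha|x|).$$

Since $[M]_\zeta=\Theta(M+I/\zeta)$, it follows that

$$x^T\Sigma_1^{-1}x=\Theta\big(u^2/\alpha^2+|Hx|^2/\alpha+|x|^2/\zeta\big).$$

The $y$ component of $Hx$ is $B(0)y+H_{yu}u$, so $|y|\le c(|Hx|+|u|)$. Thus $V_1\preceq cI$. Taking $x=(0,y,0)$ gives $C_1\succeq((V_1^{-1})_{yy})^{-1}\succeq I/c$.

*Step 2: the exact orbit.* The step sizes $\bar\delta_t=d_T(\bar Z_t,\bar Z_{t+1})$ are nonincreasing. Fix a small $\delta$. For the map $C\mapsto B(0)CB(0)$, Lemma 5 gives a time $t_0$, independent of $\alpha$ and $\zeta$, at which the step size is at most $\delta/2$.

As $\zeta\to0$, the map $\Phi$ converges to that map. So, for small $\zeta$, we have $\bar C_t=\Theta(I)$ for $t\le t_0+1$, with constants independent of $\delta$, and $\bar\delta_t\le\delta$ for $t\ge t_0$. In particular $\bar\delta_t=O(1)$ and $\|\bar C_t\|\le ce^{\delta t}$ for all $t$.

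*Step 3: every time is good.* If $t=1$ or $t$ is good, then

$$d_T(C_t^{-1},\kappa\Phi(C_t))\le2d_T(Z_t,TZ_t)\le2\bar\delta_t+4\delta .$$

The first two hypotheses of Lemma 8 thus hold with $\ell=O(1)$, independently of $\delta$. For $t\le t_0$, the third holds with $\lambda=O(\sqrt\zeta)$, because $C_t$ is bounded. For $t>t_0$, the displayed distance is at most $6\delta$. Lemma 4 then gives the third hypothesis with $\lambda=O(\sqrt\delta)$, provided $\sqrt\zeta\le\delta$.

Choose $\delta$ so small that Lemma 4 applies, $c_\ell\lambda\le1/(6c_1)$, and $r^{1/2}e^{3\delta/2}<1$. For a large enough $c$, set

$$\theta_t=c\sqrt{\alpha/\zeta}\,\big(r^{1/2}e^{3\delta/2}\big)^t+c\sqrt\zeta\,\mathbf 1_{\{t=1\}} .$$

When $\zeta$ and $\alpha/\zeta$ are small, these numbers satisfy both inequalities of Lemma 7. Lemma 8 supplies the required adaptedness with $\lambda_0=1/(6c_1)$. Hence every $t\ge2$ is good.

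*Step 4: conclusions.* We now have $V_t=\Theta(\operatorname{diag}(1,C_t,I))$. Also $\det C_t=\Theta(1)$, by Step 2 for $t\le t_0$ and by Lemma 4 afterwards. This gives the orders of $g^T\Sigma_tg$ and $\det\Sigma_t$. Adaptedness gives $W(\mu_t)=h_t\operatorname{tr}(G_tV_t)=\Theta(h_t)$. Since $\sqrt{h_t}\,e^{\delta t}\to0$, bound (7) gives $\Sigma_t\to\zeta\pi_E$.

Finally, Lemmas 1 and 8 give $\mathrm{MSE}_n(\Sigma_t)=O_*(h_t+n^{-1}h_t^{-q/2})$. Evaluate this at $t_n$ and apply the lower bound of Lemma 1. ∎

### A.6 Noisy Manifold

*Proof of Theorem 2.* At each $x$ near $x^*$, the function $f$ is locally constant along the normal space through $x$. That space lies in $\nabla f(x)^\perp$ with codimension $d-1$, and the form $\nabla^2f(x)$ vanishes on it. In a suitable basis, the nonzero entries of the form therefore lie in $d-1$ rows and $d-1$ columns. Hence $k(x)\le2d-2$ and $q\le d$.

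Restricting a symmetric form to a hyperplane lowers its rank by at most two. So $\operatorname{rank}H=2d$ gives $k(x^*)=2d-2$. By lower semicontinuity and the upper bound, $k(x)=2d-2$ near $x^*$. Thus $x^*$ is regular and $q=d$. Now apply Theorem 1. ∎

## Appendix B. EGOP Estimation

In this appendix $\Sigma_t$ and $L_t$ come from Algorithm 1, continued past its stopping time. Let $\varpi(x)=\chi(2x)p(x)/p(0)$ and $\varpi_0(w)=\varpi(0,0,\sqrt\zeta w)$. With $w\sim N(0,I)$, we apply Appendix A.4 to

$$\Phi(C)=\bar BC\bar B,\qquad\bar B=\frac{\mathbb E[\varpi_0(w)B(\sqrt\zeta w)]}{\mathbb E\,\varpi_0(w)}=B(0)+O(\sqrt\zeta).$$

### B.1 Quadratic Fits

Fix $\mathcal V=\{V:I/\ell\preceq V\preceq\ell I\}$ with $\ell>1$. Constants in this subsection may depend on $\ell$. Let $\mathbf m(x)$ list the monomials of degree at most two, and let $\varphi_V$ be the density of $N(0,V)$. Put $x_i=S_t^{-1}X_i$ and $n_t=np(0)\det S_t=\Theta_*(nh_t^{q/2})$.

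The rescaled fit and the rescaled smoother $\hat P_{\Sigma_t}/\sqrt{h_t}$ are determined by the value at $V=V_t$ of

$$\hat{\mathcal S}_t(V)=\frac1{n_t}\sum_i\chi(2X_i)\varphi_V(x_i)\,\mathbf m(x_i)\big(\mathbf m(x_i)^T,\ Y_i/\sqrt{h_t}\big).$$

For fixed $V$, its mean is

$$\mathcal S_t(V)=\int\varpi(S_tx)\,\mathbf m(x)\big(\mathbf m(x)^T,F_t(x)\big)\varphi_V(x)\,dx .$$

Define $\mathcal S_\infty$ in the same way, with $\varpi_0$ and $F$. Lemma 3 gives $\mathcal S_t-\mathcal S_\infty=O(h_t^{1/4})$ on $\mathcal V$. The next lemma is uniform in $V$, which lets us reuse the sample.

**Lemma 9 (Uniform Moments).** *The quantity $\nu_t=\sup_{V\in\mathcal V}\|\hat{\mathcal S}_t(V)-\mathcal S_t(V)\|$ satisfies $\mathbb E\nu_t^2\le c/(n_th_t)$.*

*Proof.* On $\mathcal V$, each derivative of $\varphi_V(x)$ in $V$ is bounded by a polynomial times $e^{-|x|^2/(2\ell)}$. Each derivative of a summand therefore has second moment $O(\det S_t/h_t)$. So each derivative of $\hat{\mathcal S}_t-\mathcal S_t$ has second moment $O(1/(n_th_t))$. Sobolev's embedding on the convex body $\mathcal V$ bounds $\nu_t^2$ by a constant times the sum of the integrated squares of finitely many derivatives. Take expectations. ∎

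Let $V_t^\circ$ be $V_t$ with its $yv$ and $vy$ blocks set to zero and its $ww$ block set to $I$. If $V_t\in\mathcal V$, then $\|V_t-V_t^\circ\|=O(\gamma_t)$. The population bounds below also hold with $\ell+1$ in place of $\ell$, which covers $V_t^\circ$.

**Lemma 10 (Adapted Fit).** *If $V_t\in\mathcal V$ and $\zeta,\nu_t$ are small, then $G_t$ is $c(\sqrt\zeta\,\gamma_t+h_t^{1/4}+\nu_t)$-adapted.*

*Proof.* For small $\zeta$, the Gram matrix in $\mathcal S_\infty(V)$ is $\Theta(I)$. Let $Q_V$ be the projection of $F$ onto quadratics in $L^2(\varpi_0\varphi_V)$. The quadratic $F^\flat=|g|u+\frac12y^TB(0)y$ satisfies $|F-F^\flat|\le c\sqrt\zeta(1+|x|)^3$. By the normal equations,

$$\text{the coefficients of }Q_V-F^\flat\text{ are }O(\sqrt\zeta)\text{ and are }O(\sqrt\zeta)\text{-Lipschitz in }V. \tag{8}$$

Under the weight $\varpi_0\varphi_{V_t^\circ}$, the vector $y\sim N(0,C_t)$ is independent of $v$. Writing $B=B(\sqrt\zeta w)$, we have

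$$F=\tfrac12y^T\bar By+\tfrac12\langle B-\bar B,\ yy^T-C_t\rangle_F+(\text{a function of }v).$$

The middle term is orthogonal to every quadratic. This holds for monomials in $v$ by centering, for monomials of degree one in $y$ by parity, and for $y_iy_l$ by the definition of $\bar B$. By independence, the last term projects to a quadratic in $v$ alone. Hence

$$Q_{V_t^\circ}=|g|u+\tfrac12y^T\bar By+Q'(v),$$

where $Q'$ has coefficients $O(\sqrt\zeta)$ by (8).

Consider the EGOP of this quadratic under $N(0,V_t)$. Its $yy$ block is $\bar BC_t\bar B$, its $yv$ block is $O(\sqrt\zeta\gamma_t)$, and its $vv$ block is $\operatorname{diag}(|g|^2,0)+O(\sqrt\zeta)$. By (8) and the normal equations, the coefficients of the rescaled empirical fit differ from those of $Q_{V_t^\circ}$ by $O(\sqrt\zeta\gamma_t+h_t^{1/4}+\nu_t)$. Since $G_t$ is the EGOP of that fit, the claim follows. ∎

### B.2 Tracking and Stopping

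This subsection applies to both values of $j$.

*The pilot fit.* Subtract $g^TX_i+X_i^THX_i/2$ from each label and divide by $\alpha^{3/2}$. In the variable $x=X/\sqrt\alpha$, the remaining regression function is $O(|x|^3)$, and the normalized population Gram matrix is $\Theta(I)$. By Chebyshev's inequality, its fitted coefficients are $O(1)$ with probability $1-O_*(1/n)$.

On this event $\hat g=g+O(\alpha)$ and $\hat\pi\hat H\hat\pi=\operatorname{diag}(0,B(0),0)+O(\sqrt\alpha)$. Therefore

$$x^T\Sigma_1^{-1}x=\Theta\big(u^2/\alpha^2+|y|^2/\alpha+|x|^2/\zeta\big),$$

which says that $V_1=\Theta(I)$. By Lemma 5, $\bar C_t=\Theta(I)$ for all $t$. We may thus fix $\ell$, independently of $\delta,\alpha,\zeta$, so that $\mathcal V$ contains $V_1$ and every $V_t$ with $t$ good.

*The good event.* If $V_t\in\mathcal V$ and $\nu_t$ is small, the constant entry of the Gram matrix shows that

$$n_t/c_2\le\sum_i\omega_{\Sigma_t}(X_i)\le c_2n_t \tag{9}$$

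for a constant $c_2$. Let $\tau$ be the first $t\ge1$ with $c_2n_th_t^j\le\Lambda$. This time is deterministic. For $n/\Lambda$ large, we have $\tau\ge2$ and $n_\tau h_\tau^j=\Theta(\Lambda)$.

The sequence $n_th_t$ decreases geometrically. Lemma 9 and Minkowski's inequality therefore give

$$\mathbb E\Big(\sum_{t\le\tau}\nu_t\Big)^2\le\frac c{n_\tau h_\tau}\le\frac{c\,h_\tau^{j-1}}\Lambda .$$

So, for any fixed $\epsilon_1>0$, with probability $1-O_*(1/\Lambda)$ the pilot fit succeeds and

$$\sum_{t\le\tau}\nu_t\le\epsilon_1h_\tau^{(j-1)/2}. \tag{10}$$

We work on this event from now on. Fix a small $\delta$, and take

$$\lambda_0=c\sqrt\zeta,\qquad\theta_t=c\big(h_t^{1/4}/\sqrt\zeta+\nu_t+\sqrt\zeta\,\mathbf 1_{\{t=1\}}\big).$$

For small $\epsilon_1$, $\zeta$ and $\alpha/\zeta$, Lemmas 7 and 10 show that every $2\le t\le\tau$ is good.

By (9), the algorithm stops at a time $\hat t\le\tau$ with $n_{\hat t}h_{\hat t}^j\le c_2\Lambda$. Hence

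$$h_{\hat t}^{\,j}=O_*\big((\Lambda/n)^{2j/(q+2j)}\big). \tag{11}$$

*Proof of Theorem 3a.* For $t\le\tau$, the rescaled smoother is a ratio of two entries of $\hat{\mathcal S}_t(V_t)$. Its numerator is $O(1)$ and its denominator is $\Theta(1)$. So $\hat P_{\Sigma_t}^2=O(h_t)$. Lemma 3 and $V_t\in\mathcal V$ give $\int f^2d\mu_t=O(h_t)$. Apply (11) with $j=1$. ∎

### B.3 Extrapolation

*Proof of Theorem 3b.* We show that the rescaled smoother changes by only $O_*(\sqrt{h_t})$ in one step. All times below are at most $\tau$. Bounds of this form are automatic for bounded $t$, so we consider $t$ beyond a fixed constant.

With $j=2$, (10) gives $\nu_t\le\sqrt{h_t}$. By (5),

$$\gamma_{t+1}\le c\sqrt\zeta(\gamma_t+\gamma_{t-1})+O_*(h_t^{1/4}).$$

For small $\zeta$ this gives $\gamma_t=O_*(h_t^{1/4})$. By Lemma 10, $(G_t)_{yv}=O_*(h_t^{1/4})$, and by (7), $(V_t)_{ww}=I+O_*(\sqrt{h_t})$.

*Step 1: parity.* Let $\Psi(V)$ and $\psi(V)$ be the $vv$ block of the fitted EGOP and the rescaled smoother, both computed from $\mathcal S_\infty(V)$. The function $\psi$ is Lipschitz. By (8), $\Psi$ is $O(\sqrt\zeta)$-Lipschitz. We claim that, up to errors $O_*(\sqrt{h_t})$,

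$$(G_t)_{yy}=\bar BC_t\bar B,\qquad(G_t)_{vv}=\Psi(V_t^\circ),\qquad\hat P_{\Sigma_t}/\sqrt{h_t}=\psi(V_t^\circ). \tag{12}$$

The three left sides are smooth functions of $V_t$ and the moments. Within the stated error, we may thus replace $\hat{\mathcal S}_t$ by $\mathcal S_t$, and $(V_t)_{ww}$ by $I$.

Regard $\epsilon=h_t^{1/4}$ as a parameter of either sign. Since $f\in C^4$ and $\nabla\varpi$ is Lipschitz, both

$$\epsilon^{-2}f(\epsilon^2u,\epsilon y,\sqrt\zeta w)\qquad\text{and}\qquad\varpi(\epsilon^2u,\epsilon y,\sqrt\zeta w)$$

are affine in $\epsilon$, up to a remainder bounded by $\epsilon^2$ times a polynomial in $|x|$. Each left side of (12) is therefore its right side, plus a linear function of $(\epsilon,V_{yv})$, plus $O(\epsilon^2+\|V_{yv}\|^2)$.

The substitution $y\mapsto-y$ shows that all three quantities are unchanged when $(\epsilon,V_{yv})$ changes sign. The linear terms vanish, which proves (12).

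By (4), the $yv$ block of $V_{t+1}^{-1}$ is $O_*(h_t^{1/4})$, while $(R_t)_{yy}$ and the $u$ row of $R_t$ are $O_*(\sqrt{h_t})$. Taking Schur complements gives, again up to $O_*(\sqrt{h_t})$,

$$C_{t+1}^{-1}=(\tilde M_t)_{yy},\qquad\big((V_{t+1})_{vv}^{-1}\big)_{uv}=(\tilde M_t)_{uv}. \tag{13}$$

*Step 2: the curved block.* Put $U_t=\sqrt\kappa\bar BC_t$ and $\Xi_t=U_t-U_{t-1}$. By (12) and (13),

$$U_{t+1}^{-1}=\eta U_t+(1-\eta)U_{t-1}+O_*(\sqrt{h_t}).$$

Subtracting consecutive instances of this identity gives the first line below. Subtracting it from $U_{t+1}$ gives the second:

$$\begin{aligned}\Xi_{t+1}&=-U_{t+1}\big(\eta\Xi_t+(1-\eta)\Xi_{t-1}\big)U_t+O_*(\sqrt{h_t}),\\ U_{t+1}-U_{t+1}^{-1}&=\Xi_{t+1}+(1-\eta)\Xi_t+O_*(\sqrt{h_t}).\end{aligned}$$

By Lemmas 5 and 7, there is a bounded matrix $J$ with $J^2=I$ and $\|U_t-J\|=O(\delta)$ after a fixed number of steps. For a matrix $X$, write $X^\pm=(X\pm JXJ)/2$. The matrix $X=U_{t+1}-U_{t+1}^{-1}$ commutes with $U_{t+1}$, so $\|X^-\|=O(\delta)\|X\|$.

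Take the $+$ part of the first line and the $-$ part of the second. Up to errors $O(\delta)(\|\Xi_t\|+\|\Xi_{t-1}\|)+O_*(\sqrt{h_t})$, we obtain

$$\Xi_{t+1}^+=-\eta\Xi_t^+-(1-\eta)\Xi_{t-1}^+,\qquad\Xi_{t+1}^-=-(1-\eta)\Xi_t^- .$$

The product of the roots in the hypothesis is $1-\eta$, so $1-\eta<r^2<r$. This linear system therefore has spectral radius less than $r$. In a norm depending only on $\eta$ and $r$, it contracts $(\Xi_t^\pm,\Xi_{t-1}^\pm)$ by a factor less than $r$. For small $\delta$, the factor remains below $r$ after the $O(\delta)$ terms are included. Since $\sqrt{h_t}=\alpha r^t$, we conclude that

$$\|C_t-C_{t-1}\|=O_*(\sqrt{h_t}).$$

*Step 3: the remaining block.* If $V_{ww}=I$ and $(A_{uu},A_{uw})$ is the $u$ row of $V_{vv}^{-1}$, then

$$V_{uw}=-A_{uw}/A_{uu},\qquad V_{uu}=1/A_{uu}+|V_{uw}|^2 .$$

By (12) and (13), the block $(V_{t+1}^\circ)_{vv}$ is thus within $O_*(\sqrt{h_t})$ of a fixed $O(1)$-Lipschitz function of $\Psi(V_t^\circ)$ and $\Psi(V_{t-1}^\circ)$. Put $e_t=\|V_t^\circ-V_{t-1}^\circ\|$. Together with Step 2, this gives

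$$e_{t+1}\le c\sqrt\zeta(e_t+e_{t-1})+O_*(\sqrt{h_t}).$$

So $e_t=O_*(\sqrt{h_t})$ for small $\zeta$.

*Step 4: cancellation.* Since $r\sqrt{h_{t-1}}=\sqrt{h_t}$, (12) gives

$$\hat P_{\Sigma_t}-r\hat P_{\Sigma_{t-1}}=\sqrt{h_t}\,\big(\psi(V_t^\circ)-\psi(V_{t-1}^\circ)\big)+O_*(h_t)=O_*(h_t).$$

Recalling that $f(x^*)=0$, we have $(\hat f-f(x^*))^2=O_*(h_{\hat t}^2)$. Apply (11) with $j=2$. ∎
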